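\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\srpt}{\textnormal{SRPT}}
\newcommand{\srptb}{\textnormal{SRPT-B}}
\newcommand{\psjf}{\textnormal{PSJF}}
\newcommand{\psjfe}{\textnormal{PSJF-E}}
\newcommand{\by}[1]{&&\text{\footnotesize[#1]}}

\title{A Short Proof of Uniform Bounds\\ for Scheduling with Job Size Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study an M/G/1 queue in which the scheduler sees, for a job of size~$s$, only an estimate in $[\beta s,\alpha s]$. Sizes and estimates are assumed to have densities. Scully, Grosof, and Mitzenmacher proved that their policy SRPT with Bounce has mean response time within a factor $3.5\alpha/\beta$ of the optimum for known sizes, and that the ratio tends to~$1$ uniformly as $\alpha,\beta\to1$.

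We give a short, self-contained proof of their theorem, including its explicit additive bound. After a standard tagged job calculation, the proof consists of one change of variables and one elementary inequality about a single job. It also improves the factor to $\alpha/\beta+1$. The same argument recovers their theorem on Preemptive Shortest Job First with estimates and improves its factor from $1.5\alpha/\beta$ to $\alpha/\beta+1/2$.
\end{abstract}

\section{Introduction}

A preemptive server that knows job sizes minimizes mean response time by running \emph{Shortest Remaining Processing Time} (SRPT)~\cite{Schrage}. How much is lost if each size~$s$ is replaced by an estimate $z\in[\beta s,\alpha s]$? We measure the loss of a policy~$\pi$ by its \emph{approximation ratio} $\E[T_\pi]/\E[T_\srpt]$, where $T_\pi$ is the steady-state response time under~$\pi$.

Scully, Grosof, and Mitzenmacher~\cite{SGM} answered this question for the M/G/1 queue with continuously distributed sizes and estimates. They showed that simply feeding the estimates to SRPT can give an infinite ratio, and they proposed \emph{SRPT with Bounce} (SRPT-B), under which a job that outlives its estimate gradually loses priority again. Their main theorem is an explicit bound on $\E[T_\srptb]$. It implies that the approximation ratio is at most $3.5\alpha/\beta$ (``graceful degradation'') and tends to~$1$ uniformly as $\alpha,\beta\to1$ (``consistency'').

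Their proof passes through an auxiliary policy, SRPT with Scaling Estimates (SRPT-SE), and uses two separate theories. SRPT-SE is compared with SRPT by means of a work integral identity~\cite{GittinsK} and a work minimization theorem adapted from~\cite{Gittins1}. SRPT-B is then compared with SRPT-SE by the tagged job method~\cite{SOAP}, with one argument for waiting time and another for residence time.

In this paper we show that the tagged job method is enough. We need no auxiliary policy, no work integral identity, and no work minimization theorem, and a single inequality replaces the two comparisons. In the same model we obtain a bound that is at least as strong for all $\alpha$ and~$\beta$, and which gives approximation ratio at most $\alpha/\beta+1$. A few more lines handle \emph{Preemptive Shortest Job First with Estimates} (PSJF-E).

Section~\ref{sec:model} sets up the model, Section~\ref{sec:results} states the results, and Section~\ref{sec:overview} outlines the argument. Section~\ref{sec:background} derives the known tagged job formulas from textbook facts. The proof of the main theorem occupies Sections~\ref{sec:srpt} and~\ref{sec:srptb}.

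\subsection{Related Work}

The closest work is~\cite{SGM}, which is the source of the policy, the theorem, and the form of the error term. We know of no other proof of that theorem. The survey of Mitzenmacher and Shahout~\cite[Section~2.3]{MS} asks whether its constants for graceful degradation can be improved, and our bounds show that they can. Scully's thesis~\cite{Thesis} develops both of the theories used in~\cite{SGM}.

The tagged job analysis of SRPT is due to Schrage and Miller~\cite{SM}. Scully, Harchol-Balter, and Scheller-Wolf~\cite{SOAP} extended it to general rank functions, and Mitzenmacher~\cite{Mitz} gave such formulas for policies that use predicted sizes. Wierman, Harchol-Balter, and Osogami~\cite{WHO} found the logarithmic lower bound on SRPT that turns an additive error into a ratio. We reprove the parts of \cite{SOAP} and~\cite{WHO} that we use, and claim no novelty for them.

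Other models of inexact sizes lead to different guarantees. Wierman and Nuyens~\cite{WN} bound a class of policies that approximately favor small jobs. Azar, Leonardi, and Touitou~\cite{ALT} treat adversarial arrivals. Liu, Lykouris, Shen, and Wierman~\cite{LLSW} study heavy traffic with sparse and noisy size advice.

\section{Model and Preliminaries}
\label{sec:model}

Jobs arrive at a preemptive unit-speed server as a Poisson process of rate~$\lambda$. Their pairs (size, estimate) are i.i.d.\ copies of $(S,Z)$, independent of the arrival times. The load is $\rho=\lambda\E[S]<1$. Throughout, we assume that $S$ and $Z$ each have a density and that the estimates are \emph{$(\beta,\alpha)$-bounded}:
\[
    \beta S\le Z\le\alpha S,\qquad\text{where } 0<\beta\le\alpha .
\]
The density assumption is weaker than the joint density assumed in~\cite{SGM}. In particular, it allows $Z=S$.

\begin{definition}
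A job's \emph{age} is the service it has received. Each policy below serves the job of least \emph{rank}, where a job with estimate~$z$ and age~$a$ has rank
\[
    \min\{|z-a|,z\}\quad\text{under SRPT-B},\qquad\qquad z\quad\text{under PSJF-E}.
\]
When $Z=S$, these policies are SRPT and PSJF, respectively.
\end{definition}

Ties need only a word. Estimates are almost surely distinct. A job of falling rank is preempted only at arrival instants, so almost surely it does not stop at a rank equal to another job's estimate. A rising rank can reach the estimate of a job that has not started. The rising job then yields, since any more service would give it the larger rank. Because no rank exceeds its initial value, it follows that
\begin{equation}
    \label{eq:stack}
    \text{once a job starts, no other job then present is served until it completes.}
\end{equation}

\section{Description of Main Results}
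\label{sec:results}

Our bounds involve the quantities
\begin{gather*}
    D=\Bigl(\frac1\rho\ln\frac1{1-\rho}-1\Bigr)\E[S],\qquad
    \varepsilon=\max\Bigl\{1-\frac1\alpha,\ \frac1\beta-1\Bigr\},\\
    \kappa=\min\Bigl\{1,\ \Bigl(\frac12+2\min\{\alpha,1\}\ind(\beta<1)\Bigr)\varepsilon\Bigr\}.
\end{gather*}
Note that $D\ge0$ and $|S/Z-1|\le\varepsilon$.

\begin{theorem}[Performance of SRPT-B]
\label{thm:main}
In the model of Section~\ref{sec:model}, the following hold.
\begin{enumerate}[(a)]
\item $\displaystyle \E[T_\srptb]\le\frac\alpha\beta\,\E[T_\srpt]+\kappa D$.
\item SRPT-B has approximation ratio at most $\alpha/\beta+\kappa\le\alpha/\beta+1\le2\alpha/\beta$.
\item This ratio tends to~$1$ as $\alpha,\beta\to1$, uniformly over $\lambda$ and the law of $(S,Z)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Performance of PSJF-E]
\label{thm:psjf}
In the model of Section~\ref{sec:model}, the following hold.
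\begin{enumerate}[(a)]
\item $\displaystyle \E[T_\psjfe]\le\frac\alpha\beta\,\E[T_\psjf]$.
\item PSJF-E has approximation ratio at most $\alpha/\beta+1/2\le1.5\alpha/\beta$.
\end{enumerate}
\end{theorem}

\subsection{Discussion of Our Results}

The main theorem of Scully et al.~\cite[Theorem~8.1]{SGM} has $3.5\alpha/\beta$ in part~(b). In part~(a) it has, in place of~$\kappa$, the coefficient
\[
    K(\alpha,\beta)=C\min\{1,\varepsilon\},\qquad\text{where }
    C=1+\tfrac32\alpha\ind(\beta<1)\le 2.5\,\alpha/\beta .
\]
Since $2\min\{\alpha,1\}\le\frac12+\frac32\alpha$ and $C\ge1$, we have $\kappa\le\min\{1,C\varepsilon\}\le K(\alpha,\beta)$. So Theorem~\ref{thm:main} implies all three parts of their theorem, for every $\alpha\ge\beta>0$. Likewise, Theorem~\ref{thm:psjf} implies \cite[Theorem~9.1]{SGM}.

\section{Proof Overview}
\label{sec:overview}

Jobs with estimate at most~$r$ bring load $\rho_Z(r)$, and they slow down lower-priority work by a factor $h_Z(r)$, where
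\[
    \rho_Z(r)=\lambda\E[S\ind(Z\le r)],\qquad h_Z(r)=\frac1{1-\rho_Z(r)} .
\]
We write $h_S$ for this function when $Z=S$. The obstacle to comparing SRPT-B with SRPT is that one is governed by $h_Z$ and the other by~$h_S$. We connect them through the number
\begin{equation}
    \label{eq:Phi}
    \Phi(Z)=\E\biggl[\int_0^\infty\frac{S^2}{2\max\{t,Z\}^2}\,h_Z(t)\dd t\biggr].
\end{equation}
This integral can be read in two ways.
\begin{itemize}
\item As written, it decreases when estimates increase, and it is divided by~$\beta$ when estimates are multiplied by~$\beta$. Hence $\Phi(Z)\le\Phi(S)/\beta$.
\item Rewritten as an integral against $\mathrm{d}h_Z(r)$, it has the same shape as the tagged job formula. Comparing the integrands for one job and one threshold~$r$ gives $\E[T_\srpt]=\Phi(S)$ and $\E[T_\srptb]\le\alpha\Phi(Z)+\kappa D$.
\end{itemize}

The weight $t^{-2}$ and the rescaling by~$\beta$ are suggested by the work integral argument of \cite[Section~7]{SGM}, and the quantity $p=sr/z$ in Lemma~\ref{lem:job} occurs in their formula for SRPT-SE. Here, however, $\Phi$ is just an explicit integral, and we never have to relate it to the work in a queue.

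\section{Background on M/G/1 Scheduling Theory}
\label{sec:background}

We use three textbook facts~\cite{HB}.
\begin{itemize}
\item Poisson arrivals see the time-average state of the system (PASTA)~\cite{Wolff}.
\item An M/G/1 queue with bounded sizes and load below~$1$ has finite mean workload.
\item Start with work~$v$, drain it at unit rate, and add the size of every later arrival with $Z\le r$. The time until no work remains, called an \emph{$r$-busy period started by~$v$}, has mean $v\,h_Z(r)$.
\end{itemize}

\subsection{Mean Response Time via the Tagged Job Method}

A job's response time is its \emph{waiting time}, which ends when it is first served, plus its \emph{residence time}, which is the remainder.

\begin{definition}
Fix a policy and a job of size~$s$ and estimate~$z$. Its \emph{worst future rank} $w(a)$ is the supremum of its rank over the ages in $[a,s)$. For $r>0$, let
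\begin{align*}
    x_r&=\text{the amount of service it receives while its rank is at most~$r$},\\
    y_r&=\text{the amount of service it receives while $w(a)>r$}.
\end{align*}
We write $X_r$ and $Y_r$ for these quantities when the job is $(S,Z)$.
\end{definition}

If $z\le r$, then $x_r=s$ and $y_r=0$. If $z>r$, the ages of rank at most~$r$ form the interval $[z-r,z+r]\cap[0,s)$ under SRPT-B, and there are none under PSJF-E.

The following is a special case of \cite[Theorem~5.5]{SOAP}. We include the standard argument.

\begin{proposition}
\label{prop:tagged}
Under SRPT-B or PSJF-E, a job of size~$s$ and estimate~$z$ has
\begin{enumerate}[(a)]
\item expected waiting time $\frac\lambda2\,\E[X_z^2]\,h_Z(z)^2$, and
\item expected residence time $\int_0^s h_Z(w(a))\dd a$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $W$ be the total service that the jobs of rank at most~$z$ need in order to complete or to exceed rank~$z$. When positive, $W$ drains at unit rate. Each job adds one jump of height~$X_z$, possibly zero. If $Z\le z$, the jump occurs on arrival. Otherwise it occurs when the job is served down to rank~$z$. In that case $W=0$ just before the jump, because a job of rank above~$z$ was in service, and the height is at most~$2z$. Thus $W$ exceeds by at most~$2z$ the workload of a queue fed only by the jobs with $Z\le z$. Those have sizes at most $z/\beta$, so $\E[W]<\infty$.

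The process $W^2/2$ falls at rate~$W$, and a jump of height~$x$ raises it by $Wx+x^2/2$. Equating the long-run rates of decrease and increase and using PASTA gives
\[
    \E[W]=\rho_Z(z)\,\E[W]+\tfrac\lambda2\E[X_z^2],
    \qquad\text{so}\qquad \E[W]=\tfrac\lambda2\E[X_z^2]\,h_Z(z).
\]
While the tagged job waits, no job of rank above~$z$ is served, and the tagged job starts when the other jobs' $W$ reaches zero. Its waiting time is therefore a $z$-busy period started by the $W$ it sees on arrival, which has mean $\E[W]\,h_Z(z)$.

(b) There is an age $b\in[0,s]$ with the following properties. On $[0,b)$ the rank is falling and equals $w(a)$. On $[b,s)$ we have $w(a)=m$, where $m$ is the limit of the rank at completion. Under PSJF-E, $b=0$. By~\eqref{eq:stack}, only jobs that arrive after the tagged job starts can delay it.

At age $a<b$, an arrival with estimate below $w(a)$ interrupts the tagged job for a $w(a)$-busy period started by the arrival's size. Arrivals with larger estimates are not served until the tagged job leaves. The expected time per unit of age is thus $1+\rho_Z(w(a))h_Z(w(a))=h_Z(w(a))$.

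From age~$b$ on, an arrival completes before the tagged job if its estimate is below~$m$, and it gets no service before the tagged job leaves if its estimate is above~$m$. The remaining time is thus an $m$-busy period started by $s-b$, which has mean $(s-b)h_Z(m)$.
\end{proof}

\subsection{Integrating over Thresholds}

The function $h_Z$ is bounded, nondecreasing, and absolutely continuous, with $h_Z(0)=1$ and $\mathrm{d}h_Z=h_Z^2\dd\rho_Z$. Hence for $t\ge0$ and measurable $\varphi\ge0$,
\begin{align}
    \label{eq:layer}
    h_Z(t)&=1+\int_0^\infty\ind(t>r)\dd h_Z(r),\\
    \label{eq:dh}
    \int_0^\infty\varphi(r)\dd h_Z(r)&=\lambda\,\E\bigl[S\varphi(Z)h_Z(Z)^2\bigr].
\end{align}
By~\eqref{eq:layer}, whatever the estimates are,
\begin{equation}
    \label{eq:D}
    \int_0^\infty\E[S\ind(Z>r)]\dd h_Z(r)
    =\E[S\,h_Z(Z)]-\E[S]
    =\frac1\lambda\int_0^\infty\frac{\mathrm{d}\rho_Z(r)}{1-\rho_Z(r)}-\E[S]=D .
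\end{equation}

\begin{lemma}
\label{lem:threshold}
If $\pi$ is SRPT-B or PSJF-E, then
\[
    \E[T_\pi]\le\E[S]+\int_0^\infty\E\Bigl[\frac{\alpha X_r^2}{2r}+Y_r\Bigr]\dd h_Z(r),
\]
with equality when $Z=S$ and $\alpha=1$.
\end{lemma}

\begin{proof}
Let $u(r)=\E[X_r^2]$. By Proposition~\ref{prop:tagged}(a), the mean waiting time is $\frac\lambda2\E[u(Z)h_Z(Z)^2]$. Insert the factor $\alpha S/Z\ge1$ and apply~\eqref{eq:dh} with $\varphi(r)=\alpha u(r)/(2r)$. By Proposition~\ref{prop:tagged}(b) and~\eqref{eq:layer}, the mean residence time is $\E[S]+\int_0^\infty\E[Y_r]\dd h_Z(r)$.
\end{proof}

\section{Shortest Remaining Processing Time (SRPT)}
\label{sec:srpt}

Substituting~\eqref{eq:layer} into~\eqref{eq:Phi} and exchanging the integrals gives
\begin{equation}
    \label{eq:Phi2}
    \Phi(Z)=\E\Bigl[\frac{S^2}Z\Bigr]+\int_0^\infty\E[g_r(S,Z)]\dd h_Z(r),
\end{equation}
where
\[
    g_r(s,z)=\int_r^\infty\frac{s^2}{2\max\{t,z\}^2}\dd t
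    =\begin{cases}
        \dfrac{s^2}{2r}&\text{if }z\le r,\\[2ex]
        \dfrac sz\Bigl(s-\dfrac{sr}{2z}\Bigr)&\text{if }z>r.
    \end{cases}
\]

\begin{lemma}
\label{lem:srpt}
$\E[T_\srpt]=\Phi(S)\ge\beta\,\Phi(Z)$.
\end{lemma}

\begin{proof}
Under SRPT we have $x_r=\min\{s,r\}$ and $y_r=s-x_r$, so $x_r^2/(2r)+y_r=g_r(s,s)$. The equality follows from Lemma~\ref{lem:threshold} and~\eqref{eq:Phi2}. Next, $Z\ge\beta S$ implies $h_Z(t)\le h_S(t/\beta)$. Substituting $t=\beta v$, we get
\[
    \Phi(Z)\le\E\biggl[\int_0^\infty\frac{S^2\,h_S(t/\beta)}{2\max\{t,\beta S\}^2}\dd t\biggr]=\frac{\Phi(S)}\beta.\qedhere
\]
\end{proof}

The next bound is \cite[Theorem~5.8]{WHO}. We use it only to convert additive errors into ratios.

\begin{lemma}
\label{lem:log}
$\E[T_\srpt]\ge\E[S]+D$.
\end{lemma}

\begin{proof}
Let $S'$ be an independent copy of~$S$. By \eqref{eq:Phi2}, \eqref{eq:D}, and~\eqref{eq:dh}, all with $Z=S$,
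\begin{align*}
    \Phi(S)-\E[S]-D
    &=\frac12\int_0^\infty\E\Bigl[\frac{S^2}r\ind(S\le r)-r\ind(S>r)\Bigr]\dd h_S(r)\\
    &=\frac\lambda2\,\E\bigl[S^2\bigl(h_S(S')^2-h_S(S)^2\bigr)\ind(S<S')\bigr]\ge0 .
\end{align*}
All terms are finite because $\E[S^2\ind(S<S')]\le\E[S]^2$.
\end{proof}

\section{SRPT with Bounce (SRPT-B)}
\label{sec:srptb}

It remains to compare the integrand of Lemma~\ref{lem:threshold} with that of~\eqref{eq:Phi2}. This involves no queueing.

\begin{lemma}
\label{lem:job}
Under SRPT-B, for every job with $z\in[\beta s,\alpha s]$ and every $r>0$,
\[
    \frac{\alpha x_r^2}{2r}+y_r\le\alpha\,g_r(s,z)+\kappa\,s\,\ind(z>r).
\]
\end{lemma}

\begin{proof}
If $z\le r$, both sides equal $\alpha s^2/(2r)$. So let $z>r$, write $x,y,g$ for $x_r,y_r,g_r(s,z)$, and put $p=sr/z<s$.

We first check that $x^2\le sp$. Recall that $x$ is the length of $[z-r,z+r]\cap[0,s)$. If $x>0$, then $x\le2r$ and the AM--GM inequality give
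\[
    s\ge x+(z-r)\ge x+(z-r)\frac x{2r}=x\,\frac{z+r}{2r}\ge x\sqrt{z/r},
\]
which is the claim. It follows that $g-\frac{x^2}{2r}=\frac sz\bigl(s-\frac p2-\frac{x^2}{2p}\bigr)$ is nonnegative. As $\alpha s/z\ge1$, we obtain
\[
    y-\alpha\Bigl(g-\frac{x^2}{2r}\Bigr)\le y-s+\frac p2+\frac{x^2}{2p}=:e,
\]
and it suffices to show $e\le\kappa s$.

The bound $e\le s$ is immediate from $y\le s$, $p\le s$, and $x^2\le sp$. For the other bound in the definition of~$\kappa$, let $\delta=|s-z|/z\le\varepsilon$.
\begin{itemize}
\item Suppose $|s-z|\le r$, that is, $\delta s\le p$. The rank stays at most~$r$ from age $z-r$ until completion, so $y=z-r$ and $x=s-y$. Then $|x-p|=\delta y\le\delta s\le p$, and
\[
    e=\frac{(x-p)^2}{2p}\le\frac{\delta s}2 .
\]
\item Suppose $|s-z|>r$, that is, $p<\delta s$. Then $x=0$ if $s<z$, and $x=2r=2pz/s$ if $s>z$. Using $y\le s$,
\[
    e\le\Bigl(\frac12+2\Bigl(\frac zs\Bigr)^2\ind(s>z)\Bigr)\delta s .
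\]
Finally, $s>z$ implies both $\beta<1$ and $(z/s)^2\le z/s\le\min\{\alpha,1\}$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For~(a), we have
\begin{align*}
    \E[T_\srptb]
    &\le\E[S]+\alpha\int_0^\infty\E[g_r(S,Z)]\dd h_Z(r)+\kappa D
        \by{Lemmas \ref{lem:threshold} and \ref{lem:job}, \eqref{eq:D}}\\
    &\le\alpha\,\Phi(Z)+\kappa D
        \by{\eqref{eq:Phi2} and $S\le\alpha S^2/Z$}\\
    &\le\frac\alpha\beta\,\E[T_\srpt]+\kappa D .
        \by{Lemma \ref{lem:srpt}}
\end{align*}
Part~(b) follows by Lemma~\ref{lem:log}. For~(c), the ratio is at least~$1$ because SRPT is optimal~\cite{Schrage}. It is at most $\alpha/\beta+2.5\varepsilon$, which depends only on $\alpha$ and~$\beta$ and tends to~$1$.
\end{proof}

\begin{remark}
The original constant $3.5$ does not even require Lemma~\ref{lem:log}. Since $g_r(s,s)\ge s/2$ for $s>r$, equations \eqref{eq:D} and~\eqref{eq:Phi2} give $D\le2\E[T_\srpt]$. Part~(a) then bounds the ratio by $3\alpha/\beta$.
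\end{remark}

\begin{remark}
The cap of~$1$ in $\kappa$ cannot be lowered in our model. Fix~$\rho$, let $S$ be uniform on $[1,1+\eta]$, and let $Z=S/2$, with $\alpha=\beta=1/2$. Then $X_r=\min\{S,2r\}$ and $h_Z(r)=h_S(2r)$, so SRPT-B and SRPT have the same mean waiting time. Under SRPT-B we have $w(a)=z$ at all ages, so its mean residence time is $\E[S]+D$. That of SRPT is at most $\E[S]+\eta/(1-\rho)$, because $h_S=1$ on $[0,1]$. Hence $(\E[T_\srptb]-\E[T_\srpt])/D\to1$ as $\eta\to0$.
\end{remark}

\section{PSJF with Estimates (PSJF-E)}

\begin{proof}[Proof of Theorem~\ref{thm:psjf}]
Keep only the range $t\ge Z$ in~\eqref{eq:Phi}, and apply~\eqref{eq:layer} as before:
\[
    \Psi(Z):=\E\biggl[\int_Z^\infty\frac{S^2}{2t^2}\,h_Z(t)\dd t\biggr]
    =\E\Bigl[\frac{S^2}{2Z}\Bigr]+\int_0^\infty\E\Bigl[\frac{S^2}{2\max\{r,Z\}}\Bigr]\dd h_Z(r).
\]
The substitution in Lemma~\ref{lem:srpt} gives $\Psi(Z)\le\Psi(S)/\beta$.

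Under PSJF-E we have $X_r=S\ind(Z\le r)$ and $Y_r=S\ind(Z>r)$. In Lemma~\ref{lem:threshold}, apply the bound $S\le\alpha S^2/(2Z)+S/2$ to the term $\E[S]$ and to~$Y_r$. Together with~\eqref{eq:D}, this yields
\[
    \E[T_\psjfe]\le\alpha\,\Psi(Z)+\frac{\E[S]+D}2\le\frac\alpha\beta\,\Psi(S)+\frac{\E[S]+D}2 .
\]
When $Z=S$ and $\alpha=\beta=1$ every step is an equality, so $\E[T_\psjf]=\Psi(S)+(\E[S]+D)/2$. This proves~(a). Part~(b) follows from the same display, the bound $\Psi(S)\le\Phi(S)=\E[T_\srpt]$, and Lemma~\ref{lem:log}.
\end{proof}

\section{Conclusion}

We have derived the guarantees of~\cite{SGM} for SRPT-B and PSJF-E from the tagged job formulas alone. Both approximation ratios turn out to exceed $\alpha/\beta$ by at most an additive constant, namely $1$ for SRPT-B and $1/2$ for PSJF-E.

We do not know the best possible ratios. Beyond the tagged job calculation, the shape of the bounce enters only through $x_r$ and $y_r$ in Lemma~\ref{lem:job}. That inequality may therefore be a convenient place to study other shapes, a question raised in~\cite{SGM}.

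\end{document}
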